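\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\p}{\partial}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathrm D}
\newcommand{\ii}{\mathrm i}
\newcommand{\nnn}{\mathbf n}
\newcommand{\Att}{\mathcal A}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\GG}{\mathcal G}
\newcommand{\II}{\mathcal I}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
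\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\sS}{\mathcal S}
\newcommand{\TT}{\mathcal T}

\title[Controlling sets of indices in 3D rectangular cylinders]
{Approximate controllability for Navier--Stokes equations in 3D rectangular cylinders under Lions boundary conditions: a necessary and sufficient condition on the forced indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Navier--Stokes equations in a periodic cylinder with rectangular cross-section, under Lions boundary conditions. The control acts on all the Stokes eigenfunctions whose index lies in a finite set $K\subset\N^3$. We prove that the system is approximately controllable for every background force if, and only if, $K$ contains the origin and the vectors $(\pm\kappa_1,\pm\kappa_2,\pm\kappa_3)$, $\kappa\in K$, generate $\Z^3$. The condition does not depend on the side lengths, on the positive viscosity, or on the time. When these vectors generate a subgroup of rank three, we find the closure of the attainable set for data with frequencies in that subgroup.
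\end{abstract}

\maketitle

\section{Introduction}

Let $L_1,L_2,L_3$, $\nu$ and $T$ be positive numbers, and let
\[
\Omega=(0,L_1)\times(0,L_2)\times(\R/2L_3\Z).
\]
The subject of this paper is the controlled Navier--Stokes system
\begin{align*}
\p_tu+\langle u\cdot\nabla\rangle u-\nu\Delta u+\nabla p+h&=\eta,&\diver u&=0&&\text{in }(0,T)\times\Omega,\\
u\cdot\nnn&=0,&\nnn\times\curl u&=0&&\text{on }(0,T)\times\p\Omega.
\end{align*}
Here $\nnn$ is the outer normal, $h$ is a given force and $\eta$ is the control. We use the spaces
\begin{gather*}
H\coloneqq\{u\in L^2(\Omega,\R^3)\mid\diver u=0,\ u\cdot\nnn|_{\p\Omega}=0\},\qquad V\coloneqq H\cap H^1(\Omega,\R^3),\\
\D(A)\coloneqq\{u\in H\cap H^2(\Omega,\R^3)\mid\nnn\times\curl u|_{\p\Omega}=0\}.
\end{gather*}
With $\Pi$ the orthogonal projection onto $H$, put
\[
Au\coloneqq-\nu\Delta u,\qquad B(u,v)\coloneqq\Pi\langle u\cdot\nabla\rangle v,\qquad\BB(u,v)\coloneqq B(u,v)+B(v,u).
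\]
For $u_0\in V$ and $h,\eta\in L^2((0,T),H)$ the system becomes
\begin{equation}\label{sys}
\dot u+Au+B(u,u)+h=\eta,\qquad u(0)=u_0.
\end{equation}
A \emph{strong solution} is a solution in $X\coloneqq C([0,T],V)\cap L^2((0,T),\D(A))$. There is at most one.

The eigenfunctions of $A$ are labelled by the indices in
\[
\II\coloneqq\{\kappa\in\N^3\mid(\kappa_1,\kappa_2)\ne(0,0)\}\cup\{0\},\qquad\N=\{0,1,2,\dots\}.
\]
Write $\mathrm S_i=\sin(\pi\kappa_ix_i/L_i)$ and $\mathrm C_i=\cos(\pi\kappa_ix_i/L_i)$. The eigenfunctions with index $\kappa$ form the space $E_\kappa$ spanned by the fields
\[
Y=\begin{pmatrix}w_1\mathrm S_1\mathrm C_2\mathrm C_3\\w_2\mathrm C_1\mathrm S_2\mathrm C_3\\w_3\mathrm C_1\mathrm C_2\mathrm S_3\end{pmatrix},\qquad
Z=\begin{pmatrix}w_1\mathrm S_1\mathrm C_2\mathrm S_3\\w_2\mathrm C_1\mathrm S_2\mathrm S_3\\-w_3\mathrm C_1\mathrm C_2\mathrm C_3\end{pmatrix},\qquad\sum_{i=1}^3\frac{w_i\kappa_i}{L_i}=0.
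\]
Its dimension is $4$, $2$, $1$ or $1$ when $\kappa$ has $0$, $1$, $2$ or $3$ vanishing entries. In particular $E_0=\R e_3$. For a finite set $K\subset\II$ we put $E(K)\coloneqq\bigoplus_{\kappa\in K}E_\kappa$.

\subsection{Saturating sets and approximate controllability}

\begin{definition}
Fix $u_0$ and $h$. For a subspace $F\subset H$, let $\Att(F)$ be the closure in $V$ of the set of final states $u(T)$ of strong solutions of \eqref{sys}, where $\eta$ is bounded and takes values in a finite-dimensional subspace of $F$. The system is \emph{$F$-approximately controllable} in time $T$ if $\Att(F)=V$ for every $u_0\in V$.
\end{definition}

Agrachev and Sarychev \cite{AS05,AS06} showed that this property can hold for a fixed finite-dimensional $F$ in two dimensions, and Shirikyan \cite{Shi06} extended their method to three dimensions. The method enlarges the control space step by step with the help of the nonlinearity. In the version of Phan and Rodrigues \cite{PR19}, a finite set $\CC$ of eigenfunctions is called $({\tt L},\D(A))$-\emph{saturating} if the spaces
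\[
\GG^0\coloneqq\linspan\CC,\qquad\GG^{j+1}\coloneqq\GG^j+\linspan\BB(\CC,\GG^j)
\]
have a dense union in $H$. They proved that the system is then $\GG^1$-approximately controllable.

On tori it is known exactly which sets of Fourier modes are sufficient. Hairer and Mattingly \cite{HM06} characterized the sets that generate all modes in two dimensions. In three dimensions, after work of Romito \cite{Rom04}, Nersesyan \cite{Ner15} proved that forcing all the modes with wave vectors in a finite set gives approximate controllability, among fields of zero mean, exactly when that set generates $\Z^3$. Finite-dimensional controls that are also localized in space were recently constructed on tori in \cite{BDP26}.

For rectangular domains with Lions boundary conditions, the results that we know of concern particular sets of low modes. These sets have $8$ elements in a 2D rectangle \cite{Rod06}, $24$ in a 2D channel \cite{PR15}, and $81$ in a 3D rectangle \cite{PR19}. For the cylinder $\Omega$, Phan \cite{Phan} gave a saturating set of $355$ eigenfunctions, and a smaller one of $260$. He left aside the question of how small the set can be, and he pointed out that his control lies in $\GG^1$ and not in $\GG^0$.

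\subsection{The main contribution}

We determine all the finite sets of indices that can replace the one in \cite{Phan}, and we take the control in $\GG^0=E(K)$ itself. Let $\Lambda(K)$ be the subgroup of $\Z^3$ generated by the vectors $(\pm\kappa_1,\pm\kappa_2,\pm\kappa_3)$, $\kappa\in K$, with independent signs.

\begin{theorem}\label{T:main}
Let $L_1,L_2,L_3,\nu,T>0$ and let $K\subset\II$ be finite. The following statements are equivalent.
\begin{enumerate}
\item[(a)] System \eqref{sys} is $E(K)$-approximately controllable in time $T$ for every $h\in L^2((0,T),H)$.
\item[(b)] It is $E(K)$-approximately controllable in time $T$ for $h=0$.
\item[(c)] $0\in K$ and $\Lambda(K)=\Z^3$.
\item[(d)] $0\in K$, the residues of $K$ modulo $2$ span $(\Z/2\Z)^3$, and $\gcd\{\kappa_i\mid\kappa\in K\}=1$ for $i=1,2,3$.
\end{enumerate}
\end{theorem}

So for the spaces $E(K)$ the only obstructions are the conservation of axial momentum and a common period of the forced modes. In particular, no low mode other than $e_3$ needs to be forced, and there are no exceptional side lengths.

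Theorem \ref{T:main} follows from a more precise statement. Let $H_K$ be the closed span in $H$ of the spaces $E_\kappa$ with $\kappa\in\II\cap\Lambda(K)$.

\begin{theorem}\label{T:reach}
Assume that $\Lambda(K)$ has rank three. Let $u_0\in V\cap H_K$ and $h\in L^2((0,T),H_K)$. If $0\in K$, then $\Att(E(K))=V\cap H_K$. If $0\notin K$, then
\[
\Att(E(K))=\Bigl\{\hat u\in V\cap H_K\Bigm|(\hat u,e_3)_H=(u_0,e_3)_H-\int_0^T(h,e_3)_H\,\mathrm dt\Bigr\}.
\]
\end{theorem}

The difficulty comes from the walls. On a torus two complex modes interact to give one mode. In the cylinder they give a sum of up to four. The inductions in \cite{PR19,Phan} start from a full block of low modes, so that all the terms but one are already known. For a general $K$ none of the terms is known. One may try to separate them by computing determinants, but these depend on the indices and on the side lengths, and they can vanish.

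We separate the terms by three arguments that hold for all values of the parameters.
\begin{itemize}
\item A count of leading terms shows that we generate a subspace of finite codimension along a half-line of frequencies. A vector orthogonal to everything we generate then defines a Toeplitz matrix of finite rank, which must vanish. This isolates a single mode (Lemma \ref{L:seed}).
\item Once infinitely many planar modes are available, a double interaction is a rational function of their axial frequency. Its residues are single modes (Lemma \ref{L:line}).
\item When two high and nearly opposite frequencies interact, the unwanted terms tend weakly to zero (Lemma \ref{L:sum}).
\end{itemize}

Section \ref{S:pre} introduces the form of saturation that we use and shows that it leaves the attainable set unchanged. Section \ref{S:sat} finds the modes generated by $E(K)$ and proves both theorems. Section \ref{S:final} gives some consequences.

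\section{Preliminaries}\label{S:pre}

\subsection{Reflections and strong solutions}

Let $\sigma_i$ be the linear map that changes the sign of the $i$th coordinate, and let $\Sigma\coloneqq\{1,\sigma_1,\sigma_2,\sigma_1\sigma_2\}$. Reflection across the walls identifies $H$, $V$ and $\D(A)$ with the divergence-free fields of class $L^2$, $H^1$ and $H^2$ on the torus $\prod_i\R/2L_i\Z$ that satisfy $u(\sigma x)=\sigma u(x)$ for $\sigma\in\Sigma$. Then $\Pi$ is the Leray projection of the torus, and \eqref{sys} is the periodic Navier--Stokes system. The span $\PP$ of all the spaces $E_\kappa$ consists of the trigonometric polynomials in $H$, and $B$ maps $\PP\times\PP$ into $\PP$.

The map $B\colon X\times X\to L^2((0,T),H)$ is continuous. We also need the standard stability property of strong solutions; see \cite[Theorem 1.8 and Remark 1.9]{Shi06}, and \cite[Section 2]{PR19} for Lions boundary conditions.

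\begin{enumerate}
\item[(S)] \emph{For each $R>0$ there are $\delta,C>0$ with the following property. Let $u$ solve \eqref{sys} with $|u|_X\le R$, and let $|\eta'-\eta|_{L^2((0,T),H)}\le\delta$. Then \eqref{sys} with $\eta'$ in place of $\eta$ has a strong solution $u'$, and $|u'-u|_X\le C|\eta'-\eta|_{L^2((0,T),H)}$.}
\end{enumerate}
Step functions are dense in $L^2$. So (S) shows, for any subspace $F\subset\PP$ with closure $\overline F$ in $H$, that a strong solution satisfies
\begin{equation}\label{closure}
u(T)\in\Att(F)\qquad\text{whenever }\eta\in L^2((0,T),\overline F).
\end{equation}

\subsection{Saturation and approximate controllability}

\begin{definition}\label{D:M}
The \emph{saturation} $\MM(E)$ of a subspace $E\subset\PP$ is the smallest subspace $\MM$ with $E\subset\MM\subset\PP$ that has the following two properties.
\begin{enumerate}
\item[(M1)] $\MM=\overline\MM\cap\PP$, where the closure is taken in $H$.
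\item[(M2)] If $a_1,\dots,a_r,b\in\MM$ and $\sum_{i=1}^rB(a_i,a_i)=0$, then $\BB(a_1,b)\in\MM$.
\end{enumerate}
\end{definition}

Both properties are stable under intersections, so $\MM(E)$ is well defined. By (M1), an element of $\PP$ that is a weak limit in $H$ of elements of $\MM(E)$ belongs to $\MM(E)$.

The next proposition is a variant of known reductions. Alternating algebraic steps with closures goes back to Jurdjevic and Kupka \cite{JK85}; see also \cite{GHM18}. The fast oscillations in the proof are those of \cite{AS06,Shi06}, and the rescaling by $\rho$ is taken from \cite{PR19}. Vanishing sums as in (M2) are used for the same purpose in \cite{BDP26}.

\begin{prop}\label{P:red}
For all $u_0\in V$, $h\in L^2((0,T),H)$ and every subspace $E\subset\PP$, we have $\Att(\MM(E))=\Att(E)$.
\end{prop}

\begin{proof}
The subspaces $F$ with $E\subset F\subset\PP$ and $\Att(F)=\Att(E)$ are closed under unions of chains. Let $F$ be a maximal one. It suffices to show that $F$ satisfies (M1) and (M2). Property (M1) follows from \eqref{closure} and maximality.

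Let $a_1,\dots,a_r,b\in F$ be as in (M2). Let $u$ be a strong solution with control $\eta+\theta\BB(a_1,b)$, where $\theta$ is a bounded scalar function and $\eta$ is bounded with values in a finite-dimensional subspace of $F$. By maximality it is enough to prove that $u(T)\in\Att(F)$.

By (S) we may assume that $\theta\in C_c^\infty(0,T)$. Take $\chi\in C_c^\infty(0,T)$ with $\chi\theta=\theta$. For $\rho>0$ put $\zeta_1=\rho\chi a_1-\rho^{-1}\theta b$, and $\zeta_i=\rho\chi a_i$ for $i\ge2$. Then
\[
\theta\BB(a_1,b)=-\sum_iB(\zeta_i,\zeta_i)+\rho^{-2}\theta^2B(b,b).
\]
Taking $\rho$ large and using (S) again, we may assume that the control of $u$ is $\eta-\sum_iB(\zeta_i,\zeta_i)$. Define
\[
\zeta^n\coloneqq\sqrt2\sum_{j=1}^r\cos(jnt)\zeta_j,\qquad
f_n\coloneqq A\zeta^n+\BB(u,\zeta^n)+B(\zeta^n,\zeta^n)-\sum_iB(\zeta_i,\zeta_i).
\]
Then $f_n=\sum_{j=1}^{2r}\cos(jnt)g_j$, where the $g_j\in L^2((0,T),H)$ do not depend on $n$.

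Let $z_n$ solve $\dot z_n+Az_n=-f_n$ with $z_n(0)=0$. Then $z_n\to0$ in $X$. Indeed, if the $g_j$ are smooth with values in a finite sum of eigenspaces, this follows from an integration by parts in Duhamel's formula. The general case follows by density, since $|z_n|_X\le C|f_n|_{L^2((0,T),H)}$.

The functions $u+\zeta^n+z_n$ are bounded in $X$. They solve \eqref{sys} with control
\[
\eta+\dot\zeta^n+\BB(u+\zeta^n,z_n)+B(z_n,z_n),
\]
and the last two terms tend to zero in $L^2((0,T),H)$. By (S), for large $n$ the $F$-valued control $\eta+\dot\zeta^n$ has a strong solution. Since $\zeta^n(T)=0$, its final state tends to $u(T)$ in $V$.
\end{proof}

\section{The saturation of a set of indices in the 3D cylinder}\label{S:sat}

\subsection{A system of complex eigenfunctions}

To an index $\kappa$ we attach the wave vector $(\pi\kappa_i/L_i)_{i=1}^3$ in the lattice $\Gamma\coloneqq\prod_i(\pi/L_i)\Z$. Let $\Lambda\subset\Gamma$ be the image of $\Lambda(K)$. For $n\in\Gamma$ and $v\in\C^3$ put
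\[
W(n,v)\coloneqq\Pi\sum_{\sigma\in\Sigma}\sigma v\,e^{\ii\sigma n\cdot x},\qquad P_n\coloneqq\{W(n,v)\mid v\in\C^3\}.
\]
The dot product, $B$ and $\BB$ are extended bilinearly to complex arguments. If $n$ is the wave vector of $\kappa$, the complexification of $E_\kappa$ is $P_n+P_{-n}$. The field $W(n,v)$ is linear in $v$, and
\begin{equation}\label{Wrules}
W(n,n)=0,\qquad W(\sigma n,\sigma v)=W(n,v)\quad\text{for }\sigma\in\Sigma.
\end{equation}
In particular $W(n,e_i)=0$ if $i\in\{1,2\}$ and $n_i=0$. It follows that, for every $n$,
\begin{equation}\label{span}
P_n=\linspan\{W(n,e_2),W(n,e_3)\}=\linspan\{W(n,e_1),W(n,e_3)\},
\end{equation}
and that $W(n,e_3)$ alone spans $P_n$ if $n_1n_2=0$. If $n_1n_2\ne0$, then $W(n,v)=0$ only when $v$ is parallel to $n$.

From now on $\MM$ denotes the complexification of $\MM(E(K))$, and
\[
\NN\coloneqq\{n\in\Gamma\mid P_n\subset\MM\}.
\]
This set is invariant under all changes of sign of the coordinates, and it contains the wave vectors of $K$. It also contains the points $(0,0,n_3)$ with $n_3\ne0$, for which $P_n=\{0\}$.

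\begin{theorem}\label{T:sat}
If $\Lambda(K)$ has rank three, then $\Lambda\setminus\{0\}\subset\NN$.
\end{theorem}

We deduce the theorem from six lemmas, which are proved in Section \ref{S:proofs}. Each of them has a \emph{mirror version}, obtained by exchanging the first two coordinates.

\begin{lemma}\label{L:planar}
If $n\in\NN$ and $n_1n_2n_3\ne0$, then $(2n_1,0,2n_3)\in\NN$ and $(0,2n_2,2n_3)\in\NN$.
\end{lemma}

\begin{lemma}\label{L:seed}
Let $(\alpha,0,\gamma)\in\NN$ with $\alpha,\gamma>0$. Let $l\in\NN$ with $l_2\ne0$ and $l_1l_3=0$. Then $(0,\beta',0)\in\NN$ for some $\beta'>0$.
\end{lemma}

\begin{lemma}\label{L:sum}
Let $k,l\in\Gamma$ with $k_3+l_3\ne0$. If $k+te_1\in\NN$ and $l-te_1\in\NN$ for all $t$ in an unbounded set, then $k+l\in\NN$.
\end{lemma}

\begin{lemma}\label{L:plane}
Let $(\alpha,0,\gamma)\in\NN$ and $(0,\beta,0)\in\NN$ with $\alpha,\beta,\gamma>0$. Then $(0,j\beta,2j'\gamma)\in\NN$ for all integers $j$ and $j'\ne0$.
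\end{lemma}

\begin{lemma}\label{L:line}
Let $\alpha\ne0$, and assume that $(\alpha,0,\gamma)\in\NN$ for infinitely many $\gamma$. Let $l\in\NN$ with $l_2\ne0$, and assume that $l_3\ne0$ or $\alpha l_1>0$. Then $l+2\alpha e_1\in\NN$.
\end{lemma}

\begin{lemma}\label{L:zero}
Assume that $\Lambda$ has rank three and that $\{n\in\Lambda\mid n_3\ne0\}\subset\NN$. Then $\Lambda\setminus\{0\}\subset\NN$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:sat}]
\textbf{Step 1:} Generating two planes of wave vectors.

Since the rank is three, for each $i$ some index in $K$ has $\kappa_i\ne0$. Take $i=3$, and apply Lemma \ref{L:planar} if that index has no vanishing entry. After possibly exchanging the first two coordinates, we obtain a point $(\alpha,0,\gamma)\in\NN$ with $\alpha,\gamma>0$. In the same way, $i=2$ gives a point $l\in\NN$ with $l_2\ne0$ and $l_1l_3=0$.

By Lemmas \ref{L:seed} and \ref{L:plane}, there is $\beta>0$ such that $(0,j\beta,2j'\gamma)\in\NN$ whenever $j'\ne0$. Now apply the mirror versions of these lemmas, starting from the points $(0,\beta,2\gamma)$ and $(\alpha,0,\gamma)$. We get $\alpha'>0$ such that $(j\alpha',0,4j'\gamma)\in\NN$ whenever $j'\ne0$. Hence there is an integer $N\ge1$ with
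\begin{equation}\label{planes}
\{n\in N\Gamma\mid n_1n_2=0,\ n_3\ne0\}\subset\NN.
\end{equation}
In particular, Lemma \ref{L:line} applies to every nonzero $\alpha\in(N\pi/L_1)\Z$, and similarly for its mirror version.

\medskip
\textbf{Step 2:} Generating a coset from one of its points.

Call a coset of $2N\Gamma$ \emph{full} if all its points with $n_3\ne0$ belong to $\NN$. We claim that the coset of a point $l\in\NN$ with $(l_1,l_2)\ne(0,0)$ is full.

We first reduce to the case $l_3\ne0$. Suppose that $l_3=0$, and put $r=2N\pi/L_3$. If $l_1l_2=0$, then $l+re_3\in\NN$ by \eqref{planes} and Lemma \ref{L:plane} or its mirror version. If $l_1l_2\ne0$, Lemma \ref{L:line} gives $l-te_1\in\NN$ for an unbounded set of $t\in(2N\pi/L_1)\Z$. Since $(t,0,r)\in\NN$, Lemma \ref{L:sum} again gives $l+re_3\in\NN$.

So let $l_3\ne0$ and, say, $l_2\ne0$. Apply Lemma \ref{L:line}, then its mirror version, and then Lemma \ref{L:line} once more. This shows that $\NN$ contains every point of the coset with $n_3=l_3$. Lemma \ref{L:sum}, used with the points $(t,0,r')\in2N\Gamma$, $r'\ne0$, now gives the points with any other nonzero third coordinate.

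\medskip
\textbf{Step 3:} Adding cosets.

The sum of two full cosets is full. Indeed, any of its points can be written as $k+l$, with $k$ and $l$ in the two cosets and $k_3l_3\ne0$, and Lemma \ref{L:sum} applies if $k_3+l_3\ne0$. Thus the full cosets form a subgroup of the finite group $\Gamma/2N\Gamma$. By Step 2, this subgroup contains the images of the generators of $\Lambda$. Hence $\{n\in\Lambda\mid n_3\ne0\}\subset\NN$, and Lemma \ref{L:zero} completes the proof.
\end{proof}

\subsection{The expression for $\BB(W(k,w),W(l,v))$}

Let $w\cdot k=v\cdot l=0$. On the torus,
\[
\BB(we^{\ii k\cdot x},ve^{\ii l\cdot x})=\ii\,\Pi\bigl[\bigl((w\cdot l)v+(v\cdot k)w\bigr)e^{\ii(k+l)\cdot x}\bigr].
\]
Summing over the reflections of both arguments, we get
\begin{equation}\label{bracket}
\BB(W(k,w),W(l,v))=\ii\sum_{\sigma\in\Sigma}W\bigl(\sigma k+l,\ (\sigma w\cdot l)v+(v\cdot\sigma k)\sigma w\bigr).
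\end{equation}
In the two dot products, $l$ and $\sigma k$ may both be replaced by $\sigma k+l$.

We mostly use \eqref{bracket} for a planar mode, that is, for
\[
k=(\alpha,0,\gamma),\qquad w=(\gamma,0,-\alpha).
\]
For fixed $\alpha\ne0$ put $\QQ_\gamma\coloneqq\frac1{2\ii}\BB(W(k,w),\cdot)$ and $F_\alpha\coloneqq(w\cdot l)v+(v\cdot k)w$. Then
\begin{equation}\label{Q}
\QQ_\gamma W(l,v)=W(l+(\alpha,0,\gamma),F_\alpha)-W(l+(-\alpha,0,\gamma),F_{-\alpha}).
\end{equation}

The operator $\TT\coloneqq-\QQ_{-\gamma}\QQ_\gamma$ preserves $l_2$ and $l_3$. To compute it, let $l_2\ne0$ and put
\[
m=l+k,\qquad k'=(\alpha,0,-\gamma),\qquad w'=(\gamma,0,\alpha).
\]
The projection of $F_\alpha$ onto $m^\perp$ is
\begin{equation}\label{c}
c=F_\alpha-\frac{2(w\cdot l)(v\cdot k)}{|m|^2}\,m.
\end{equation}
The second step sends $c$ to the vector $(w'\cdot m)c+(c\cdot k')w'$, at the wave vector $m+k'=l+2\alpha e_1$. Modulo multiples of $m+k'$ we have
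\[
(w'\cdot m)m+(m\cdot k')w'\equiv(m\cdot k')w'-(w'\cdot m)k'=|k|^2(-m_3,0,m_1).
\]
Therefore
\begin{equation}\label{T}
\TT W(l,v)\in W(l+2\alpha e_1,G_\alpha)+W(l-2\alpha e_1,G_{-\alpha})+P_l,
\end{equation}
where
\begin{equation}\label{G}
G_\alpha=(w'\cdot m)F_\alpha+(F_\alpha\cdot k')w'+\frac{2(w\cdot l)(v\cdot k)|k|^2}{|m|^2}\,(m_3,0,-m_1).
\end{equation}
If $l_1=v_1=0$, then $F_{-\alpha}=-\sigma_1F_\alpha$ and $G_{-\alpha}=\sigma_1G_\alpha$. In that case \eqref{Wrules} shows that the right-hand side of \eqref{Q} is twice its first term, and that the first two terms in \eqref{T} are equal.

\subsection{Three auxiliary lemmas}

A field that does not depend on $x_3$ is the sum of a \emph{roll} $(u_1,u_2,0)$ and a \emph{shear} $(0,0,u_3)$.

\begin{lemma}\label{L:rules}
{\rm(i)} If $n\in\NN$, then $\BB(P_n,\MM)\subset\MM$.

{\rm(ii)} If $a\in\MM$ is a shear, then $\BB(a,\MM)\subset\MM$.

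{\rm(iii)} If $u\in\MM$ does not depend on $x_3$, then its roll and its shear belong to $\MM$.
\end{lemma}

\begin{proof}
A real shear satisfies $B(a,a)=0$. So (M2) gives (ii), and also (i) for $n=0$.

Let $n\ne0$, let $w^1,w^2$ be a real orthonormal basis of $n^\perp$, and put $W_j=W(n,w^j)$. Then $\overline{W_j}=W(-n,w^j)$. With $c_\sigma=n\cdot\sigma n/|n|^2$ we have $\sum_j(w^j\cdot\sigma n)w^j=\sigma n-c_\sigma n$. So \eqref{bracket} and \eqref{Wrules} give
\[
\sum_j\BB(W_j,\overline{W_j})=\ii\sum_{\sigma\in\Sigma}W\bigl(\sigma n-n,(1+c_\sigma)(n-\sigma n)\bigr)=0.
\]
The left-hand side is twice the sum of $B(a,a)$ over the real and imaginary parts $a$ of $W_1$ and $W_2$. Thus (M2) applies to each of these four fields, which proves (i).

The map $u\mapsto\sigma_3u(\sigma_3\,\cdot)$ is an isometry of $H$ that commutes with $B$ and preserves $\PP$ and $E(K)$. Hence it preserves $\MM$. It fixes rolls and changes the sign of shears, which proves (iii).
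\end{proof}

\begin{lemma}\label{L:inj}
Let $w\cdot k=v\cdot l=0$, $v\ne0$, $w\cdot l\ne0$ and $|k|\ne|l|$. Then $(w\cdot l)v+(v\cdot k)w$ is not a multiple of $k+l$.
\end{lemma}

\begin{proof}
Suppose that it equals $s(k+l)$. Its dot products with $k$ and with $l$ are both equal to $(w\cdot l)(v\cdot k)$. Hence $s(|k|^2-|l|^2)=0$, so $s=0$ and $v\cdot k=0$. But then $(w\cdot l)v=0$, a contradiction.
\end{proof}

The next lemma extracts the mean stress of two fast waves. This mechanism is familiar from convex integration \cite{DS13}.

\begin{lemma}\label{L:weak}
Let $k,l\in\Gamma$ be such that $k+te_1\in\NN$ and $l-te_1\in\NN$ for all $t$ in an unbounded set. Put $d=k+l$ and $d'=\sigma_2k+l=(d_1,d_2',d_3)$. Then $\MM$ contains the four fields
\begin{gather}
W(d,d_3e_2+d_2e_3),\qquad W(d',d_3e_2+d_2'e_3),\label{w1}\\
d_3\bigl(W(d,e_3)+W(d',e_3)\bigr),\qquad d_2W(d,e_2)-d_2'W(d',e_2).\label{w2}
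\end{gather}
\end{lemma}

\begin{proof}
Let $w,v\in\{e_2,e_3\}$. Adding multiples of $e_1$ of size $O(1/|t|)$, we obtain vectors $w_t\perp k+te_1$ and $v_t\perp l-te_1$. By Lemma \ref{L:rules}, the field $\BB(W(k+te_1,w_t),W(l-te_1,v_t))$ belongs to $\MM$. Expand it by \eqref{bracket}.

The terms with $\sigma=\sigma_1$ and $\sigma=\sigma_1\sigma_2$ have wave vectors $-2te_1+O(1)$. Their amplitudes are bounded, because the first components of $w_t$ and $v_t$ are $O(1/|t|)$. So they tend weakly to zero as $|t|\to\infty$. The other two terms have the fixed wave vectors $d$ and $d'$. By (M1),
\[
W\bigl(d,(w\cdot d)v+(v\cdot d)w\bigr)+W\bigl(d',(\sigma_2w\cdot d')v+(v\cdot d')\sigma_2w\bigr)\in\MM.
\]
The choices $(w,v)=(e_3,e_2)$ and $(e_2,e_3)$ give the sum and the difference of the fields in \eqref{w1}. The choices $(e_3,e_3)$ and $(e_2,e_2)$ give twice the fields in \eqref{w2}.
\end{proof}

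\subsection{Proofs of Lemmas \ref{L:planar}--\ref{L:zero}}\label{S:proofs}

\subsubsection{Proof of Lemma \ref{L:planar}}

Use \eqref{bracket} with $k=l=n$ and $v=w=(0,n_3,-n_2)$. The terms with $\sigma=1$ and $\sigma=\sigma_1$ vanish, since $w\cdot\sigma n=0$ for them. The term with $\sigma=\sigma_1\sigma_2$ lies in $P_{(0,0,2n_3)}=\{0\}$. What remains is
\[
4\ii\,n_2^2n_3\,W((2n_1,0,2n_3),e_3)\in\MM.
\]
Hence $(2n_1,0,2n_3)\in\NN$. The other point is obtained by exchanging the first two coordinates.\qed

\subsubsection{Proof of Lemma \ref{L:seed}}

By Lemma \ref{L:rules}, the operators $\QQ_{\pm\gamma}$ and $\TT$ attached to $k=(\alpha,0,\gamma)$ preserve $\MM$. We may assume that the entries of $l$ are nonnegative. If $l_1=l_3=0$ there is nothing to prove. Otherwise we proceed in three steps.

\medskip
\textbf{Step 1:} Generating a roll.

We show that, for some $\beta>0$ and $\lambda\ge0$,
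\begin{equation}\label{roll}
\MM\text{ contains a nonzero roll in }\sum_{\mu\in\lambda+2\alpha\Z}P_{(\mu,\beta,0)}.
\end{equation}
If $l_3=0$ and $l_1>0$, then $P_l$ contains such a roll. So let $l=(0,\tau,\delta)$ with $\tau,\delta>0$. For $j\ge1$ put
\[
b_j\coloneqq\QQ_{-\gamma}^j\QQ_\gamma^jW(l,(0,\delta,-\tau))\in\MM.
\]
By \eqref{Q}, $b_j$ is a sum of elements of the spaces $P_{(\mu,\tau,\delta)}$ with $\mu=0,2\alpha,\dots,2j\alpha$. We call the term with the largest first frequency the \emph{top term}. It is obtained by increasing the first frequency at each of the $2j$ steps.

The top term of $b_j$ is not zero. At the first step,
\[
F_\alpha=-\bigl(\tau\gamma^2,\ \alpha\delta^2,\ -\alpha\tau(\gamma+\delta)\bigr),
\]
and the signs show that this is not parallel to $(\alpha,\tau,\gamma+\delta)$. Every later step starts at a wave vector $n$ with $n_1\ge\alpha$ and $n_3>\gamma$, so $|n|>|k|$. Moreover $w\cdot n=-\alpha\delta$ in the steps $\QQ_\gamma$, and $w'\cdot n>0$ in the steps $\QQ_{-\gamma}$. So Lemma \ref{L:inj} applies to all of them.

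Let $b$ be $b_j$ or $\TT b_j$, and write its top term as $W((\mu,\tau,\delta),v)$ with $v\perp(\mu,\tau,\delta)$. The field
\[
\BB\bigl(W((0,\tau,-\delta),(0,\delta,\tau)),\,b\bigr)\in\MM
\]
does not depend on $x_3$. Its wave vectors are of the forms $(\mu',2\tau,0)$ and $(\mu',0,0)$ with $\mu'\in2\alpha\N$, and the latter carry only shears. So by Lemma \ref{L:rules}(iii), its roll gives \eqref{roll} with $\beta=2\tau$ and $\lambda=0$, unless that roll vanishes.

By \eqref{bracket}, the term with wave vector $(\mu,2\tau,0)$ is $2\ii W((\mu,2\tau,0),f)$, where
\[
f_1=2\tau\delta v_1,\qquad f_2=\delta(3\tau v_2-\delta v_3).
\]
If the roll vanishes, then $\mu f_2=2\tau f_1$. Since $\mu v_1=-\tau v_2-\delta v_3$, this reads
\[
\delta(\mu^2-4\tau^2)v_3=\tau(3\mu^2+4\tau^2)v_2.
\]
For large $\mu$ and $v\ne0$, it follows that $v_2\ne0$ and
\begin{equation}\label{ratio}
v_3/v_2=3\tau/\delta+O(\mu^{-2}).
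\end{equation}

We check that \eqref{ratio} cannot hold for both $b_j$ and $\TT b_j$ when $j$ is large. Consider a step $\QQ_{\pm\gamma}$ starting at $n=(\mu,\tau,O(1))$, with a bounded vector $v\perp n$. Then $v_1=O(\mu^{-1})$. For the vectors $k$ and $w$ of that step,
\[
w\cdot n=\pm\gamma\mu+O(1),\qquad v\cdot k=\pm\gamma v_3+O(\mu^{-1}).
\]
By \eqref{c}, the second and third components of $c/(w\cdot n)$ are
\[
v_2+O(\mu^{-2})\qquad\text{and}\qquad(1-\alpha/\mu)v_3+O(\mu^{-2}).
\]
Thus, if $b_j$ satisfies \eqref{ratio}, the top term of $\TT b_j$ is nonzero and has the ratio
\[
(1-2\alpha/\mu)\,3\tau/\delta+O(\mu^{-2}).
\]
This violates \eqref{ratio} for large $\mu$, and \eqref{roll} is proved.

\medskip
\textbf{Step 2:} Generating rolls and shears up to finite codimension.

With $\beta$ as in \eqref{roll}, define
\begin{align*}
S_\mu&\coloneqq W((\mu,\beta,0),e_3)=4\cos(\mu x_1)\cos(\beta x_2)\,e_3,\\
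R_\mu&\coloneqq W((\mu,\beta,0),(\beta,-\mu,0))\\
&\phantom{:}=4\ii\bigl(\beta\sin(\mu x_1)\cos(\beta x_2),\,-\mu\cos(\mu x_1)\sin(\beta x_2),\,0\bigr).
\end{align*}
The frequency $\mu$ runs over $I\coloneqq\{|\lambda+2\alpha j|\mid j\in\Z\}$. This set consists of one or two disjoint increasing arithmetic progressions with difference $2\alpha$.

Follow $\TT$ by the projection onto shears or onto rolls. This gives an operator $\TT_1$ from shears to shears, an operator $\TT_2$ from shears to rolls, and an operator $\TT_3$ from rolls to shears. By Lemma \ref{L:rules}, each of them sends elements of $\MM$ to elements of $\MM$.

We evaluate \eqref{G} at $l=(\mu,\beta,0)$. Put
\[
g=g(\mu)\coloneqq\frac{\alpha^2+\gamma^2}{(\mu+\alpha)^2+\beta^2+\gamma^2}.
\]
Here $w\cdot l=\gamma\mu$ and $w'\cdot m=\gamma(\mu+2\alpha)$. For $v=e_3$ we find $F_\alpha=\gamma(\gamma,0,\mu-\alpha)$ and
\[
G_\alpha=\gamma^2(4\alpha\gamma,0,\mu^2)+2\gamma^2\mu g\,(\gamma,0,-\mu-\alpha).
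\]
For $v=(\beta,-\mu,0)$ we find $F_\alpha=(\beta\gamma(\mu+\alpha),-\gamma\mu^2,-\alpha^2\beta)$ and $F_\alpha\cdot k'=\alpha\beta\gamma(\mu+2\alpha)$. So the third components of the first two terms of \eqref{G} cancel.

Hence, for $\mu>0$ and up to terms with the lower frequencies $\mu$ and $|\mu-2\alpha|$,
\begin{align*}
\TT_1S_\mu&\equiv p_1(\mu)S_{\mu+2\alpha},&p_1(\mu)&=\gamma^2\mu\bigl(\mu-2(\mu+\alpha)g\bigr),\\
\TT_2S_\mu&\equiv p_2(\mu)R_{\mu+2\alpha},&p_2(\mu)&=\frac{2\beta\gamma^3(2\alpha+\mu g)}{(\mu+2\alpha)^2+\beta^2},\\
\TT_3R_\mu&\equiv p_3(\mu)S_{\mu+2\alpha},&p_3(\mu)&=-2\alpha\beta\gamma\,\mu(\mu+\alpha)g.
\end{align*}
The functions $p_2$ and $p_3$ have no positive zeros, and $p_1(\mu)\sim\gamma^2\mu^2$ as $\mu\to\infty$. The rational function
\[
\vartheta(\mu)\coloneqq\frac{p_3(\mu+2\alpha)\,p_2(\mu)}{p_1(\mu+2\alpha)\,p_1(\mu)}
\]
is nonzero and tends to zero at infinity. So there is $\mu_0>2\alpha$ such that, on $[\mu_0,\infty)$, the function $p_1$ does not vanish and $\vartheta$ is strictly monotone.

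Let $\sS\coloneqq\MM\cap\linspan\{S_\mu\mid\mu\in I\}$. Apply $\TT_3$ and $\TT_2$ alternately to the roll in \eqref{roll}. Each application raises the highest frequency by $2\alpha$, so the frequencies that occur in $\sS$ are unbounded. Call a progression \emph{active} if infinitely many of its frequencies occur in $\sS$. Let $J$ be the union of the active progressions, and let $q\in\{1,2\}$ be their number.

A generic linear combination of suitable elements gives $s\in\sS$ whose highest frequency in each active progression exceeds $\mu_0$. The highest frequencies of $s_j\coloneqq\TT_1^js$ are those of $s$, increased by $2j\alpha$. Let $U_j$ be spanned by the $S_\mu$ in the active progressions up to these highest frequencies, together with the finitely many $S_\mu$, $\mu\notin J$, that occur in $\sS$. Then $\dim U_{j+1}/U_j=q$.

We claim that $\sS\cap U_{j+2}$ maps onto $U_{j+2}/U_{j+1}$ for every $j\ge0$. If $q=1$, the element $s_{j+2}$ shows this. If $q=2$, let $\mu\ne\mu'$ be the two highest frequencies of $s_j$. In the quotient, $\TT_1^2s_j$ has coordinates $(y,y')$ with $yy'\ne0$, and $\TT_3\TT_2s_j$ has coordinates $(\vartheta(\mu)y,\vartheta(\mu')y')$. These vectors are independent because $\vartheta(\mu)\ne\vartheta(\mu')$.

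It follows that $\bigcup_jU_j\subset\sS+U_1$. Thus $\MM$ meets $\linspan\{S_\mu\mid\mu\in J\}$ in a subspace of finite codimension. Since $p_2>0$, the operator $\TT_2$ maps $\linspan\{S_\mu\mid\mu\in J,\ \mu>2\alpha\}$ onto a subspace of finite codimension in $\linspan\{R_\mu\mid\mu\in J\}$. So $\MM$ also meets the latter space in a subspace of finite codimension.

\medskip
\textbf{Step 3:} Generating a single shear.

Let $\varphi\in H$ be orthogonal to $\MM$. By Lemma \ref{L:rules}(ii), we have $(\BB(R,S),\varphi)_H=0$ for every roll $R\in\MM$ and every shear $S\in\MM$. By Step 2, the infinite matrix
\[
\bigl(\mu^{-1}(\BB(R_\mu,S_{\mu'}),\varphi)_H\bigr)_{\mu,\mu'\in J\setminus\{0\}}
\]
therefore has finite rank, say $r$. A direct computation gives
\begin{multline*}
\BB(R_\mu,S_{\mu'})=16\ii\beta\bigl(\mu\cos(\mu x_1)\cos(\mu'x_1)\sin^2(\beta x_2)\\
-\mu'\sin(\mu x_1)\sin(\mu'x_1)\cos^2(\beta x_2)\bigr)e_3.
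\end{multline*}
Let $\mu,\mu'\to\infty$ along one active progression, with $\mu-\mu'=2j\alpha$ fixed. Then, weakly in $H$,
\[
\mu^{-1}\BB(R_\mu,S_{\mu'})\rightharpoonup-8\ii\beta\cos(2j\alpha x_1)\cos(2\beta x_2)\,e_3.
\]
Put $t_j\coloneqq(\cos(2j\alpha x_1)\cos(2\beta x_2)e_3,\varphi)_H$. Minors pass to the limit, so the Toeplitz matrix $(t_{i-j})_{i,j\in\Z}$ has rank at most $r$. Hence $r+1$ shifts of the sequence $(t_j)$ are linearly dependent.

This sequence is square summable. So the $L^2$ function $\sum_jt_je^{\ii jy}$ vanishes after multiplication by a nonzero trigonometric polynomial, and is therefore zero. In particular $t_0=0$. Since $\varphi$ was arbitrary, (M1) gives $\cos(2\beta x_2)e_3\in\MM$, that is, $(0,2\beta,0)\in\NN$.\qed

\subsubsection{Proof of Lemma \ref{L:sum}}

We use Lemma \ref{L:weak} and compute modulo $\MM$. Put $y=W(d,e_3)$ and $y'=W(d',e_3)$. Since $d_3\ne0$, \eqref{w1} gives
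\[
W(d,e_2)\equiv-(d_2/d_3)y,\qquad W(d',e_2)\equiv-(d_2'/d_3)y'.
\]
Then \eqref{w2} gives $y+y'\equiv0$ and $d_2^2y-(d_2')^2y'\equiv0$. If $(d_2,d_2')\ne(0,0)$, these relations imply $y\equiv0$. If $d_2=d_2'=0$, then $y=y'$, and again $y\equiv0$. Hence $W(d,e_3)$ and $W(d,e_2)$ belong to $\MM$, and $d\in\NN$ by \eqref{span}.\qed

\subsubsection{Proof of Lemma \ref{L:plane}}

Let $a=W(k,w)$ with $k=(\alpha,0,\gamma)$ and $w=(\gamma,0,-\alpha)$. This field has $a_2=0$ and does not depend on $x_2$. So, for any cosine polynomial $U$,
\[
\BB\bigl(\cos(\beta x_2)e_3,\,U(x_2)a\bigr)=\ii\gamma\cos(\beta x_2)U(x_2)a.
\]
By induction, $\cos(j\beta x_2)a=W((\alpha,j\beta,\gamma),w)$ belongs to $\MM$ for every $j$.

Apply $\QQ_\gamma$ to this field. In \eqref{Q} we have $F_\alpha=0$ and $F_{-\alpha}=-4\alpha^2\gamma e_3$. Hence $(0,j\beta,2\gamma)\in\NN$ for all $j\in\Z$. The mirror version of Lemma \ref{L:sum} now gives $(0,j\beta,2j'\gamma)\in\NN$ by induction on $j'\ge1$. Negative values of $j'$ follow by a change of sign.\qed

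\subsubsection{Proof of Lemma \ref{L:line}}

If $l_1=-\alpha$, then $l+2\alpha e_1=\sigma_1l\in\NN$. So assume that $l_1+\alpha\ne0$. Take $v=(0,l_3,-l_2)$, and consider
\[
\Phi(\gamma)\coloneqq W(l+2\alpha e_1,G_\alpha)+W(l-2\alpha e_1,G_{-\alpha}).
\]
By \eqref{G}, this is a rational function of $\gamma$ with values in a fixed finite-dimensional space. Since $P_l\subset\MM$, \eqref{T} shows that $\Phi(\gamma)\in\MM$ for infinitely many $\gamma$. Hence $\Phi(\gamma)\in\MM$ for every complex $\gamma$ that is not a pole, and the residues of $\Phi$ belong to $\MM$.

The denominator of $G_{\pm\alpha}$ is $(\gamma+l_3)^2+\rho_\pm^2$, where
\[
\rho_\pm\coloneqq\bigl((l_1\pm\alpha)^2+l_2^2\bigr)^{1/2}>0.
\]
Consider the two points $\gamma=-l_3\pm\ii\rho_+$. If $l_1\ne0$, then $\rho_-\ne\rho_+$, and the second term of $\Phi$ is regular at these points. If $l_1=0$, the second term equals the first.

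In both cases, the two residues are nonzero multiples of
\[
(\gamma l_1-\alpha l_3)\,\gamma l_2\,(\alpha^2+\gamma^2)\;W\bigl(l+2\alpha e_1,\,(\pm\ii\rho_+,0,-l_1-\alpha)\bigr).
\]
The scalar factor does not vanish. Indeed, $\gamma$ is not real, $l_2\ne0$ and $(l_1,l_3)\ne(0,0)$, so $(\gamma l_1-\alpha l_3)\gamma l_2\ne0$. The equality $\alpha^2+\gamma^2=0$ would require $l_3=0$ and $\rho_+=|\alpha|$. But if $l_3=0$, then $\alpha l_1>0$ and $\rho_+>|\alpha|$.

The two vectors $(\pm\ii\rho_+,0,-l_1-\alpha)$ span the same plane as $e_1$ and $e_3$. So $l+2\alpha e_1\in\NN$ by \eqref{span}.\qed

\subsubsection{Proof of Lemma \ref{L:zero}}

Choose $N\ge1$ with $N\Gamma\subset\Lambda$. Let $d\in\Lambda\setminus\{0\}$ with $d_3=0$. By symmetry we may assume that $d_2\ne0$.

Take $k=(0,-s,r)\in N\Gamma$ with $r\ne0$, and $l=d-k$. Lemma \ref{L:weak} applies with $t\in(N\pi/L_1)\Z$ and $d'=d+2se_2$. From \eqref{w1} we get $W(d,e_3)\in\MM$. From \eqref{w2} and $W(d',d')=0$ we get
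\[
d_2W(d,e_2)+d_1W(d+2se_2,e_1)\in\MM.
\]
The second term tends weakly to zero as $s\to\infty$. Thus $W(d,e_2)\in\MM$, and $d\in\NN$ by \eqref{span}.\qed

\subsection{Proofs of Theorems \ref{T:main} and \ref{T:reach}}

We begin with two facts that hold for every finite $K\subset\II$.

First, $H_K$ consists of the fields in $H$ that are invariant under all the translations $y$ of the torus with $n\cdot y\in2\pi\Z$ for every $n\in\Lambda$. By uniqueness, a strong solution stays in $H_K$ if $u_0$, $h$ and $\eta$ take values there.

Second, $Au$, $B(u,v)$ and the spaces $E_\kappa$ with $\kappa\ne0$ are orthogonal to $e_3$. So if $0\notin K$, every solution with an $E(K)$-valued control satisfies
\begin{equation}\label{mean}
(u(t),e_3)_H=(u_0,e_3)_H-\int_0^t(h,e_3)_H\,\mathrm ds.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:reach}]
These two facts show that $\Att(E(K))$ is contained in the stated set. Conversely, let $\hat u$ belong to that set. Since $\Att(E(K))$ is closed, we may replace $\hat u$ by a partial sum of its eigenfunction expansion. Put
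\[
u(t)\coloneqq(1-t/T)e^{-tA}u_0+(t/T)\hat u+\theta(t)e_3.
\]
If $0\in K$, take $\theta=0$. Otherwise choose $\theta$ so that \eqref{mean} holds; the condition on $\hat u$ gives $\theta\in H_0^1(0,T)$.

Then $u$ is a strong solution from $u_0$ to $\hat u$, with control
\[
\eta\coloneqq\dot u+Au+B(u,u)+h\in L^2((0,T),H_K).
\]
This control is orthogonal to $e_3$ if $0\notin K$. By Theorem \ref{T:sat}, it takes values in the closure of $\MM(E(K))$. So \eqref{closure} and Proposition \ref{P:red} give $\hat u\in\Att(E(K))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Theorem \ref{T:reach} shows that (c) implies (a), and (a) clearly implies (b).

Assume (b), and take $u_0=0$. The two facts above force $0\in K$ and $H_K=H$. Thus $\II\subset\Lambda(K)$, which gives (c).

If $\Lambda(K)=\Z^3$, we obtain the arithmetic conditions in (d) by reducing modulo $2$ and by projecting onto each coordinate. Conversely, $\Lambda(K)$ contains $2\kappa_ie_i$ for all $\kappa\in K$ and all $i$. So under (d) it contains $2\Z^3$ and maps onto $\Z^3/2\Z^3$. Hence it equals $\Z^3$.
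\end{proof}

\section{Final remarks}\label{S:final}

Call $K$ \emph{controlling} if it satisfies the equivalent conditions of Theorem \ref{T:main}. The next corollary shows how far the set of indices in \cite{Phan} can be reduced or moved.

\begin{cor}
{\rm(i)} A controlling set contains at least three nonzero indices. For every even $n\ge2$, the set
\[
\{0,\ (n+1,n,n),\ (n,n+1,n),\ (n,n,n+1)\}
\]
is controlling. So is $\{0,(1,0,0),(0,1,0),(1,0,1)\}$.

{\rm(ii)} Let $\kappa^1,\kappa^2,\kappa^3$ be chosen independently and uniformly in $\{1,\dots,n\}^3$. As $n\to\infty$, the probability that $\{0,\kappa^1,\kappa^2,\kappa^3\}$ is controlling tends to
\[
\frac{24}{49\,\zeta(3)^3}\approx0.28.
\]

{\rm(iii)} If a basis of $E(K)$ is $({\tt L},\D(A))$-saturating, then the system is approximately controllable with controls in $\GG^0$.
\end{cor}

\begin{proof}
Part (i) follows from condition (d).

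For (ii), form the $3\times3$ matrix with rows $\kappa^1,\kappa^2,\kappa^3$. Condition (d) says that it is invertible modulo $2$, and that no column vanishes modulo an odd prime $p$. The limiting probabilities of these events are $21/64$ and $(1-p^{-3})^3$. Finitely many of them are asymptotically independent, by the Chinese remainder theorem. The probability of failure at some prime $p>P$ is at most $3\sum_{p>P}p^{-3}$, uniformly in $n$. So the limit is
\[
\frac{21}{64}\prod_{p\ne2}(1-p^{-3})^3=\frac{21}{64}\Bigl(\frac{8}{7\zeta(3)}\Bigr)^3=\frac{24}{49\,\zeta(3)^3}.
\]

For (iii), all the spaces $\GG^j$ lie in $H_K$, and they are orthogonal to $e_3$ if $0\notin K$. So the density of their union implies condition (c).
\end{proof}

If $0\in K$, the fields of type $Z$ with $\kappa_3\ne0$ can be removed from the control space without changing the closure of the attainable set. Indeed, $\BB(e_3,Y)=\p_{x_3}Y=-(\pi\kappa_3/L_3)Z$, so the saturation is the same and Proposition \ref{P:red} applies. Apart from this, our criterion concerns spaces that contain all the eigenfunctions of each forced index. We have not classified control spaces that contain only part of some $E_\kappa$.

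Definition \ref{D:M} allows more operations than the recursion for $\GG^j$, and we do not claim that every controlling set yields an $({\tt L},\D(A))$-saturating set. The closure in (M1) is justified by (S), which uses $\nu>0$, so the proof does not cover the Euler equations. Finally, the periodic direction is used throughout Section \ref{S:sat}. It would be interesting to know whether the condition $\Lambda(K)=\Z^3$ is also sufficient in the 3D rectangles of \cite{PR19}.

\end{document}
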